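# Exact DiSC: Sharp Thresholds for the Recovery of Differential Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The features that distinguish two conditions may form a very small group. DiSC, a spectral method of Sristi, Mishne and Jaffe, looks for such groups by projecting the leading eigenvectors of one feature graph out of another. Its existing guarantee concerns a simplified, two-sided operator on a pair of stochastic block models. With large blocks of size about $l$, it recovers a group of size $s\gg\sqrt l$ up to polynomially many errors. We show that the algorithm itself makes no errors, with probability $1-e^{-cl}$, once $s$ exceeds an explicit constant independent of $l$. Below this constant its output is asymptotically orthogonal to the group. Without degree normalization the constant is zero, so a single differential feature is recovered. For the two-sided operator we find the sharp threshold, an explicit multiple of $\sqrt l$, and prove exact recovery above it. We also extend exact recovery of constant-size groups to general block models with several groups.

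## 1 Introduction

In many comparative studies, most of the dependence between features is common to the two conditions, and the interest lies in the small part that is not. A short list of genes may change its co-expression pattern in a disease, or a few brain regions may change their partners during a task. It is therefore useful to know how small a group a method can find, and whether it finds all of it.

Sristi, Mishne and Jaffe (2022) introduced DiSC for this task. They build one graph per condition and compute the singular vectors of $P_BQ_A$. Here $P_B$ is the random walk matrix of one graph, and $Q_A$ removes the leading eigenvectors of the other. Their theorem treats a model in which a group of $s=l^\xi$ nodes, $1/2<\xi<1$, splits off from a block of size $l+s$. It shows that thresholding the leading eigenvector of the simplified operator $Q_AW_BQ_A$ makes $O(s\,l^{\max(1-2\xi,\,\xi-1)})$ errors with probability $1-e^{-l}$. This bound is never below order $l^{1/3}$. Yoffe, Moscovich and Jaffe (2024) later proved $\ell_2$ convergence for a similar two-sided operator under a manifold model. We know of no exact recovery result for either operator.

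A second line of work concerns unequal clusters in a single graph. Ailon, Chen and Xu (2015), Mukherjee, Peng and Zhang (2022) and Zurek and Chen (2023) recover clusters of size at least about $\sqrt n$ in the presence of smaller ones. Smaller clusters can then be reached by deleting the recovered nodes and repeating. Entrywise eigenvector analysis gives exact recovery when the population eigenvalue dominates the noise (Abbe et al., 2020). It has also been carried out for delocalized spikes of the same order as the noise (Chen and Kunisky, 2025). In our setting the group may have bounded size, and the operator contains an estimated projection whose error is as large as the signal.

Our contributions are as follows.

1. We prove that DiSC recovers the group exactly whenever $s_*<s\le l/2$, for an explicit and sharp constant $s_*=s_*(p,q)$. The failure probability is $e^{-cl}$, which is optimal up to the value of $c$. Without degree normalization $s_*=0$ (Theorem 1).
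2. For the estimator analyzed by Sristi et al., we reduce the number of errors to zero throughout their range of $s$, and we locate its sharp threshold (Theorem 2).
3. We prove exact recovery for several groups of constant or larger size in a general block model (Theorem 3).

These are results about the spectral method. In the model of Sristi et al., a test designed for that model can also find the group from its degrees. Theorem 3 needs no difference in degrees.

Several ideas come from earlier work. Classifying a node through its edges to large blocks goes back at least to McSherry (2001). The thresholds are of the type found by Baik, Ben Arous and Péché (2005). We locate them by the finite-rank resolvent method of Benaych-Georges and Nadakuditi (2012) and Knowles and Yin (2013). Outliers caused by a single heavy row appear in Alt, Ducatez and Knowles (2021).

Section 2 defines the models. Section 3 presents the algorithm and the results, Section 4 evaluates the thresholds, and Section 5 discusses what remains open. The lemmas are proved in Appendix A.

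## 2 Problem formulation

We observe two independent stochastic block models $G_A,G_B$ on the same $n$ nodes. Their weight matrices $W_A,W_B$ are symmetric, with independent Bernoulli entries on and above the diagonal. We write $\bar W=\mathbb EW$ and $E=W-\bar W$. The indicator vector of a set $\mathcal C$ is $e_{\mathcal C}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**The basic model** is that of Sristi et al. The blocks of $G_B$ are $\alpha,\beta,\gamma$, of sizes $l,l,s$, with $1\le s\le l/2$. The blocks of $G_A$ are $\alpha$ and $\beta\cup\gamma$. In both graphs the edge probability is $p$ within a block and $q$ between blocks, where $0<q<p<1$ are fixed. The goal is to recover $\gamma$. We put

$$
\nu_p=p(1-p),\qquad \nu_q=q(1-q),\qquad \nu=\nu_p+\nu_q,\qquad \tau=2\nu_q/\nu\in(0,2).
$$

**The general model** has fixed parameters $k,g\ge1$ and $\eta>0$.

- $G_A$ has $k$ blocks, each of size at least $\eta n$. Its $k\times k$ matrix of edge probabilities has smallest eigenvalue at least $\eta$.
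- Disjoint groups $\gamma_1,\dots,\gamma_g$ are split off, each from one block, leaving at least two thirds of every block. The groups and the remainders are the blocks of $G_B$. We put $s=\min_j|\gamma_j|$.
- All edge probabilities in both graphs are at least $\eta$.
- Let $b_j$ be the column of $\bar W_B$ at a node of $\gamma_j$, minus the column at a remaining node of the same block of $G_A$. The matrix $(b_1,\dots,b_g)$ has smallest singular value at least $\eta\sqrt n$.

The basic model is the case $k=2$, $g=1$, $b_1=(p-q)(e_\gamma-e_\beta)$.

A vector is *block-constant* if it is constant on each block of $G_B$. Let $\mathcal Z$ be the span of the indicators of the blocks of $G_A$, and let $Q$ be the orthogonal projection onto $\mathcal Z^\perp$.

Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but not on the small accuracy parameter $\epsilon$. Constants $c_\epsilon$ may depend on $\epsilon$. All statements are for sufficiently large $n$.

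## 3 Exact recovery with DiSC

### 3.1 A signal-to-noise perspective

In the basic model $Qe_\gamma=\frac{l}{l+s}e_\gamma-\frac{s}{l+s}e_\beta$, and

$$
\bar W_BQ=(p-q)(e_\gamma-e_\beta)(Qe_\gamma)^T,\qquad Q\bar W_BQ=2(p-q)(Qe_\gamma)(Qe_\gamma)^T .
$$

The first matrix has norm $(p-q)\sqrt{sl}$, and the second has norm of order $s$. The noise has norm of order $\sqrt l$. The second projection thus discards most of the signal, namely the edges missing between $\gamma$ and $\beta$. This suggests that one projection should suffice for groups of constant size.

Finding the constant requires more, because $Q$ is estimated from $W_A$. Its error adds a low-rank term of the same order as the noise. Without degree normalization, this term turns out to sit exactly at the critical strength for creating an outlying singular value. One differential node is then enough to create an outlier.

### 3.2 Spectral approach and rounding

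We treat two variants together. In the *normalized* variant, which is the algorithm of Sristi et al., $D$ is the diagonal degree matrix of the graph. In the *unnormalized* variant, $D=nI$. In both cases $P=D^{-1}W$, $\bar D=\mathbb ED$ and $\bar P=\bar D^{-1}\bar W$.

> **Algorithm 1: DiSC with rounding**
>
> 1. Let $Q_A$ be the orthogonal projection onto the complement of the $k$ leading right eigenvectors of $P_A$.
> 2. Compute the leading right singular vector $v$ of $T=P_BQ_A$, with $\|v\|=1$.
> 3. Choose the sign of $v$ so that an entry of largest modulus is positive.
> 4. Return $\mathcal R(v)=\{i: v_i>\frac12\|v\|_\infty\}$.

Steps 1 and 2 are due to Sristi et al. The rounding does not use $s$, $p$ or $q$.

### 3.3 Two stochastic block models

Let $\Omega_\epsilon$ be the event that, for both graphs, $\|E\|\le C_0\sqrt n$ and $\|Ee_{\mathcal C}\|_\infty\le\epsilon n$ for every block $\mathcal C$ of $G_B$. For a suitable absolute constant $C_0$, it has probability at least $1-e^{-c_\epsilon n}$ (Appendix A.1). The argument has three steps, and the first two hold in the general model.

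**Step 1.** We control the estimated projection.

**Lemma 1.** *On $\Omega_\epsilon$, with $F_A=P_A-\bar P_A$:*

- *(a) $\|Q_A-Q\|\le C/\sqrt n$.*
- *(b) $\|(I-Q_A)y\|_\infty\le C\|y\|/\sqrt n$ for every $y$.*
- *(c) $\|Q_A\bar P_Ax+QF_Ax\|\le C\|x\|/n$ for every $x\in\mathcal Z$.*
- *(d) $\|(Q_A-Q)y\|_\infty\le C\epsilon\|y\|_\infty$ for every block-constant $y$.*

**Step 2.** We treat groups larger than a constant. Let $\Gamma=(e_{\gamma_1},\dots,e_{\gamma_g})$. Let $V$ contain the $g$ leading right singular vectors of $T$, and let $\Sigma$ be the diagonal matrix of their singular values.

**Lemma 2.** *There is a constant $s_0$ such that the following holds on $\Omega_\epsilon$ when $s\ge s_0$. For some $g\times g$ matrix $S$ with singular values in $[c,C]$, every row of $\sqrt n\,V\Sigma-Q\Gamma S$ has norm at most $C(\epsilon+s^{-1/2})$.*

**Step 3.** We treat bounded $s$ in the basic model. Put

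$$
\omega=\frac{(p-q)^2s}{\nu},\qquad \kappa=\frac{4(q^2\nu_p+p^2\nu_q)}{(p+q)^2\nu},\qquad \mathbf e=\binom01,\qquad \chi=\frac1{\sqrt2}\binom1{-1}.
$$

In the normalized variant let $r=(p+q)/(2q)$ and $K=\kappa\chi\chi^T$. In the unnormalized variant let $r=1$ and $K=I_2$. Define

$$
\rho=\max\{1,\,r^2\tau-1\},\qquad \Phi_0=\frac K\rho+\frac{\omega}{\rho+1-\tau}\,\mathbf e\mathbf e^T .
$$

**Lemma 3.** *Fix $s\ge1$ in the basic model.*

- *(a) If $\|\Phi_0\|>1$, then for every $\epsilon>0$, with probability at least $1-e^{-c_\epsilon l}$, there is a number $x$ with $|x|\ge c$ and $\|v-xe_\gamma\|_\infty\le\epsilon$.*
- *(b) If $\|\Phi_0\|<1$, then $\sum_{i\in\gamma}v_i^2\to0$ in probability.*

These lemmas give the main theorem. In the unnormalized variant set $s_*=0$. In the normalized variant set $s_*=0$ if $\kappa\ge\rho$, and otherwise

$$
s_*=\frac{\nu(\rho+1-\tau)}{(p-q)^2}\cdot\frac{2(\rho-\kappa)}{2\rho-\kappa}. \tag{1}
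$$

**Theorem 1.** *Consider either variant of Algorithm 1 in the basic model.*

- *(i) There is $c=c(p,q)>0$ such that, for all large $l$ and every integer $s$ with $s_*<s\le l/2$, with probability at least $1-e^{-cl}$,*
$$
\mathcal R(v)=\gamma\qquad\text{and}\qquad \min_{i\in\gamma}v_i\ge c/\sqrt s .
$$
- *(ii) If $1\le s<s_*$, then $\sum_{i\in\gamma}v_i^2\to0$ in probability.*

*Proof.* Take $\epsilon$ small and a constant $s_1$ large. For $s\ge s_1$, Lemma 2 shows that on $\Omega_\epsilon$ the vector $v$ is a multiple of some $y$ with $\|y-Qe_\gamma\|_\infty\le1/100$. The entries of $Qe_\gamma$ are at least $2/3$ on $\gamma$ and lie in $[-1/3,0]$ elsewhere. Hence $\mathcal R(v)=\gamma$. Also $\|T\|\le C\sqrt{s/n}$ by (7) below, so the multiple has modulus at least $c/\sqrt s$.

Only finitely many values of $s$ remain. By Lemma 3 it suffices to compare $\|\Phi_0\|$ with 1. Put $w=\omega/(\rho+1-\tau)>0$.

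In the unnormalized variant $\rho=1$ and $\|\Phi_0\|=1+w>1$. In the normalized variant with $\kappa\ge\rho$, we have $\chi^T\Phi_0\chi=\kappa/\rho+w/2>1$. If $\kappa<\rho$, the first diagonal entry of $I-\Phi_0$ is positive, and

$$
\det(I-\Phi_0)=1-\frac\kappa\rho-w\Big(1-\frac{\kappa}{2\rho}\Big).
$$

This is negative for $s>s_*$, so $\|\Phi_0\|>1$. It is positive for $s<s_*$, so $\|\Phi_0\|<1$. ∎

**Remark 1 (the failure probability).** Exchange the labels of one node of $\beta$ and one node of $\gamma$. This leaves the law of $W_A$ unchanged and alters at most $2n$ edge probabilities of $W_B$. The two likelihoods differ by a factor of at most $e^{Cl}$. Every estimator therefore fails with probability at least $e^{-Cl}/2$ under one of the two labelings.

**Remark 2 (confidence $1-e^{-l}$).** In the unnormalized variant, (7) uses only the bounds $\|E\|\le C_0\sqrt n$, which hold with probability $1-e^{-l}$. It implies $\|v-Qe_\gamma/\|Qe_\gamma\|\,\|^2\le C/s$ for a suitable sign of $v$. At the threshold $1/(2\sqrt s)$ of Sristi et al., each error contributes at least $1/(16s)$ to this squared distance. So at their confidence level there are at most $C(p,q)$ errors, for every $s\le l/2$.

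### 3.4 The two-sided operator

We return to the estimator in the theorem of Sristi et al. Take the unnormalized $Q_A$ in the basic model. Let $\tilde\lambda$ be the largest eigenvalue of $Q_AW_BQ_A$, let $\tilde v$ be its unit eigenvector, and put $x=e_\gamma^T\tilde v$. Fix $\delta\in(0,1)$, on which constants may now depend, and define

$$
s_c=\frac{\nu_p}{(p-q)\sqrt\nu}\,\sqrt l . \tag{2}
$$

**Lemma 4.** *(a) If $(1+\delta)s_c\le s\le l/2$, there is a deterministic $\zeta\le C\sqrt l$ such that, with probability at least $1-e^{-cl}$,*

$$
\|E_B\|\le\zeta,\qquad \zeta+cs\le\tilde\lambda\le Cs,\qquad x^2\ge\max\{cs,\ \tfrac23s-C\sqrt l\}.
$$

*(b) If $s\le(1-\delta)s_c$, then $\sum_{i\in\gamma}\tilde v_i^2\to0$ in probability.*

**Lemma 5.** *If $(1+\delta)s_c\le s\le l/2$, then with probability at least $1-e^{-c_\epsilon s}$,*

$$
\Big\|\tilde v-\frac xs\Big(e_\gamma-\frac sl\,e_\beta\Big)\Big\|_\infty\le\frac{C\epsilon}{\sqrt s}.
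$$

**Theorem 2.**

- *(i) If $(1+\delta)s_c\le s\le l/2$, then $\mathcal R(\tilde v)=\gamma$ with probability at least $1-e^{-cs}$. If also $s\ge C\sqrt l$, then with the same probability and the same choice of sign, $\{i:\tilde v_i>1/(2\sqrt s)\}=\gamma$.*
- *(ii) If $s\le(1-\delta)s_c$, then $\sum_{i\in\gamma}\tilde v_i^2\to0$ in probability. In particular, any threshold of the form $c/\sqrt s$ selects only $o(s)$ nodes of $\gamma$.*

*Proof.* Lemma 4(a) gives $|x|/s\ge c/\sqrt s$. Since $s/l\le1/2$, Lemma 5 with small $\epsilon$ gives $\mathcal R(\tilde v)=\gamma$.

If $s\ge C\sqrt l$ with $C$ large, then $x^2\ge0.6s$. The entries of $\tilde v$ then exceed $0.7/\sqrt s$ on $\gamma$ and are below $0.1/\sqrt s$ elsewhere. Part (ii) is Lemma 4(b). ∎

### 3.5 Several differential groups

**Theorem 3.** *In the general model there are $s_1,b,c>0$, depending only on $k,g,\eta$, with the following property. If $s\ge s_1$, then in either variant, with probability at least $1-e^{-cn}$, the rows $y_i$ of $\sqrt n\,V\Sigma$ satisfy*

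$$
\|y_i-y_{i'}\|\le b/10,\qquad \|y_i-y_{i''}\|\ge b
$$

*for every $j$, all $i,i'\in\gamma_j$ and all $i''\notin\gamma_j$. Thus each $\gamma_j$ is exactly a single-linkage cluster of the rows.*

*Proof.* Two nodes of $\gamma_j$ have the same row in $Q\Gamma$. The $j$th entry of that row is at least $2/3$, while the $j$th entry of any row outside $\gamma_j$ is at most $0$. The corresponding rows of $Q\Gamma S$ are therefore at distance at least $c$. Apply Lemma 2 with $\epsilon$ small and $s_1$ large. ∎

## 4 Examples

The table evaluates (1) and (2). These are computed values, not simulations. The unnormalized variant recovers a single node in every case.

| $(p,q)$ | $s_*$, normalized | Smallest group in Theorem 1(i) | Two-sided threshold $s_c$ |
|---|---|---|---|
| $(0.5,\,0.25)$ | $0$ | $1$ | $1.51\sqrt l$ |
| $(0.8,\,0.2)$ | $3.97$ | $4$ | $0.47\sqrt l$ |
| $(0.9,\,0.1)$ | $6.51$ | $7$ | $0.27\sqrt l$ |
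| $(0.5,\,0.1)$ | $7.90$ | $8$ | $1.07\sqrt l$ |

A stronger contrast between $p$ and $q$ can raise $s_*$. The nodes of $\gamma$ have low degree, so normalization amplifies the noise in their rows by the factor $r$. When $r^2\tau>2$, these rows create outliers that the signal must overtake.

## 5 Discussion and future work

The $\sqrt l$ barrier in the earlier analysis is real for the two-sided operator, but it does not apply to DiSC itself. Several questions remain. We have not treated the case $s=s_*$, the window around $s_c$, sparse graphs, or projections onto more than $k$ eigenvectors. Our negative results concern the mass of the leading vector on $\gamma$, and do not exclude every possible post-processing. Finally, independence of the graphs is used only in Lemmas 3 and 5, and it would be interesting to see how correlation changes the thresholds.

## Appendix A. Proof of Lemmas 1–5

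### A.1 Preliminaries

**Concentration.** Let $\varphi$ be a convex, $\Lambda$-Lipschitz function of independent variables, each lying in an interval of length one. Talagrand (1995) gives

$$
\Pr(|\varphi-\operatorname{med}\varphi|>t)\le4e^{-t^2/(4\Lambda^2)} . \tag{3}
$$

In particular, the mean and the root mean square of a nonnegative $\varphi$ are within $C\Lambda$ of its median. We also use the standard bound $\Pr(\|E\|>C_0\sqrt n)\le e^{-n}$ (Vershynin, 2018, Section 4.4). Together with Hoeffding's inequality and a union bound, it gives $\Pr(\Omega_\epsilon)\ge1-e^{-c_\epsilon n}$.

**The isotropic law.** For $z\ge2$ let $m=m(z)=(z-\sqrt{z^2-4})/2$. This function is decreasing, with $m(2)=1$ and $z=m+1/m$.

Let $H$ be a real symmetric matrix of growing size $n'$, with independent centered entries on and above the diagonal. Suppose the entries are $O(n'^{-1/2})$, and their variances are of order $1/n'$ and sum to one in every row. Bloemendal et al. (2014, Theorem 2.15 and Eq. (2.33)) give the following.

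- Any fixed number of the largest eigenvalues tend to $2$, and of the smallest to $-2$, in probability.
- For fixed $z>2$, $\ x^T(z-H)^{-1}y-m(z)x^Ty\to0$ in probability, uniformly over deterministic unit vectors $x,y$.

**Notation for the basic model.** Put $N=\nu l$, list $\alpha\cup\beta$ before $\gamma$, and write

$$
\frac{E_B}{\sqrt N}=\begin{pmatrix}H&h\\h^T&H'\end{pmatrix},\qquad U=\frac{(e_\alpha,e_\beta)}{\sqrt l}\in\mathbb R^{2l\times2},\qquad f=\frac{\mathbf 1}{\sqrt s}\in\mathbb R^s .
$$

Both $H$ and $-H$ satisfy the hypotheses above. We write $X\simeq X'$ if, for every $\epsilon>0$, $\Pr(\|X-X'\|>\epsilon)\le e^{-c_\epsilon l}$ for large $l$, and we then call the difference *negligible*. By (3), a centered linear function of the edges with Lipschitz constant $O(l^{-1/2})$ is negligible.

### A.2 Auxiliary lemmas

**Lemma 6.** *On $\Omega_\epsilon$, for either graph, the entries of $P$ and $\bar P$ are $O(1/n)$. The matrix $F=P-\bar P$ satisfies $\|F\|\le C/\sqrt n$, and $\|Fy\|_\infty+\|F^Ty\|_\infty\le C\epsilon\|y\|_\infty$ for block-constant $y$.*

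*Proof.* We have $|D_{ii}-\bar D_{ii}|\le C\epsilon n$, so $cn\le D_{ii}\le n$. This bounds the entries. Next,

$$
F=D^{-1}\big(E-(D-\bar D)\bar P\big). \tag{4}
$$

The rows of $\bar P$ have norm $O(n^{-1/2})$, so $\|(D-\bar D)\bar P\|_F\le C\|E\mathbf 1\|/\sqrt n\le C\sqrt n$. This bounds $\|F\|$. The bound on $Fy$ follows from (4) and $\|Ey\|_\infty\le C\epsilon n\|y\|_\infty$. Finally,

$$
F^Ty=E\bar D^{-1}y+E(D^{-1}-\bar D^{-1})y-\bar P^T(D-\bar D)D^{-1}y .
$$

Here $\bar D^{-1}y$ is block-constant, $|E_{ij}|\le1$ and $\|D^{-1}-\bar D^{-1}\|\le C\epsilon/n$. So each term has entries at most $C\epsilon\|y\|_\infty$. ∎

**Lemma 7.** *Let $E$ be a symmetric matrix whose entries on and above the diagonal are independent and lie in intervals of length one. Suppose $\Omega'=\{\|E\|\le\zeta\}$ has probability at least $1/2$, and let $z\ge\zeta+\Delta$ with $\Delta>0$. Put $G=(z-E)^{-1}$ and $\bar G=\mathbb E[G\mid\Omega']$. For deterministic unit vectors $x,y$,*

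$$
\Pr\big(\Omega',\ |x^T(G-\bar G)y|>t\big)\le Ce^{-ct^2\Delta^4}.
$$

*Proof.* By polarization we may take $x=y$. The function

$$
\varphi(E)=\sup_{\|w\|\le1/\Delta}\big(2x^Tw-w^T(z-E)w\big)
$$

is convex and $\sqrt2\,\Delta^{-2}$-Lipschitz in the independent entries. On $\Omega'$ it equals $x^TGx$. By (3), its conditional mean on $\Omega'$ is within $C\Delta^{-2}$ of its median. Another application of (3) gives the claim. ∎

**Lemma 8.** *In the basic model, $(\|H\|-2)_+\simeq0$. The following hold uniformly for $z$ in a compact subset of $(2,\infty)$.*

- *(a) $x^T(z\mp H)^{-1}y\simeq m\,x^Ty$, uniformly over bounded vectors $x,y$ independent of $H$.*
- *(b) If $s=O(\sqrt l)$, then $H'\simeq0$, $\ U^Th\simeq0$, $\ h^Th\simeq\tau I$ and $h^T(z\mp H)^{-1}h\simeq\tau mI$.*

*Proof.* The function $\|H\|$ is convex and $O(l^{-1/2})$-Lipschitz, and it tends to 2 in probability. So (3) gives the first claim.

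For (a), condition on $x,y$ and apply Lemma 7 to $\pm\sqrt NH$, with $\Delta$ of order $\sqrt N$ and $t=\epsilon/\sqrt N$. The isotropic law identifies the conditional mean as $m\,x^Ty+o(1)$. The derivative in $z$ is bounded, so a finite grid gives uniformity.

For (b), fix a unit vector $x\in\mathbb R^s$. The quantities $x^TH'x$ and $U^Thx$ are centered and linear, hence negligible. The function $\|hx\|$ is convex and $O(l^{-1/2})$-Lipschitz, with $\mathbb E\|hx\|^2=2l\nu_q/N=\tau$. Thus $\|hx\|^2\simeq\tau$. Since $h$ is independent of $H$, part (a) applies to $hx$. A union bound over a $1/4$-net of the sphere, of size $9^s=e^{o(l)}$, gives the bounds in spectral norm. ∎

### A.3 Proof of Lemma 1

The matrix $P_A$ is similar to $D_A^{-1/2}W_AD_A^{-1/2}$, through a matrix of bounded condition number. Now $D_A^{-1/2}\bar W_AD_A^{-1/2}$ is positive semidefinite of rank $k$, with nonzero eigenvalues at least $\eta^2$. By Weyl's inequality, $P_A$ has $k$ eigenvalues at least $c$, and the rest are $O(n^{-1/2})$.

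Let $\hat{\mathcal Z}$ be the span of the $k$ leading right eigenvectors. Every $y\in\hat{\mathcal Z}$ can then be written as $y=P_Ay'$ with $\|y'\|\le C\|y\|$.

**(a)** Since $Q\bar P_A=0$, we have $\|Qy\|=\|QF_Ay'\|\le C\|y\|/\sqrt n$ for $y\in\hat{\mathcal Z}$. The spaces $\mathcal Z$ and $\hat{\mathcal Z}$ have the same dimension, so (a) follows.

**(b)** The rows of $P_A$ have norm $O(n^{-1/2})$. Hence $\|y\|_\infty\le C\|y\|/\sqrt n$ on $\hat{\mathcal Z}$, which is the range of $I-Q_A$.

**(c)** Invariance of $\hat{\mathcal Z}$ gives $Q_AP_A=Q_AP_AQ_A$. Also $Q_AP_A=Q_AF_A+(Q_A-Q)\bar P_A$ has norm $O(n^{-1/2})$. For $x\in\mathcal Z$ we have $\|Q_Ax\|\le C\|x\|/\sqrt n$, and therefore $\|Q_AP_Ax\|\le C\|x\|/n$. Now use

$$
Q_A\bar P_Ax+QF_Ax=Q_AP_Ax-(Q_A-Q)F_Ax .
$$

**(d)** Assume $\|y\|_\infty=1$, and put $x=(I-Q)y$. Then

$$
(Q_A-Q)y=Q_Ax-(I-Q_A)Qy .
$$

The last vector lies in $\hat{\mathcal Z}$ and has norm $O(1)$ by (a). By (b), its entries are $O(n^{-1/2})$.

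The matrix $\bar P_A$ maps $\mathcal Z$ onto itself with bounded inverse. So $x=\bar P_Ax'$ with $x'\in\mathcal Z$ and $\|x'\|\le C\sqrt n$. The blocks of $G_A$ have size at least $\eta n$, so $\|x'\|_\infty\le C$. By (c) and Lemma 6,

$$
\|Q_Ax\|_\infty\le2\|F_Ax'\|_\infty+C/\sqrt n\le C\epsilon . \qquad ∎
$$

### A.4 Proof of Lemma 2

Let $L=\bar D_B^{-1}(b_1,\dots,b_g)$. Its columns are block-constant, its entries are $O(1/n)$, and its singular values are of order $n^{-1/2}$. The rows of $\bar P_B-L\Gamma^T$ lie in $\mathcal Z$, so

$$
\bar P_BQ=L(Q\Gamma)^T . \tag{5}
$$

A vector $\Gamma a$ is supported on at most a third of each block of $G_A$. By the Cauchy–Schwarz inequality,

$$
\|Q\Gamma a\|^2\ge\tfrac23\|\Gamma a\|^2\ge\tfrac23s\|a\|^2 . \tag{6}
$$

Lemmas 1(a) and 6 give

$$
\|T-L(Q\Gamma)^T\|\le C/\sqrt n . \tag{7}
$$

Thus for $s\ge s_0$ the $g$th singular value of $T$ is at least $c\sqrt{s/n}$.

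Let $\hat U$ contain the $g$ leading left singular vectors of $T$, and let $u$ be a unit vector in their span. Then $u=Ty$ with $\|y\|\le C\sqrt{n/s}$. By (7), the projection $u^*$ of $u$ onto the range of $L$ satisfies $\|u-u^*\|\le C/\sqrt s$.

It follows that $\|L^Tu\|$ is of order $n^{-1/2}$. So $S=\sqrt n\,L^T\hat U$ has singular values in $[c,C]$. Moreover $u^*$ is block-constant, with $\|u^*\|_\infty\le C/\sqrt n$. By (5),

$$
T^Tu-Q\Gamma L^Tu=(Q_A-Q)\bar P_B^Tu+F_B^Tu^*+F_B^T(u-u^*)-(I-Q_A)F_B^Tu .
$$

We bound the entries of the four terms.

- The vector $\bar P_B^Tu$ is block-constant with entries $O(n^{-1/2})$. So Lemma 1(d) bounds the first term by $C\epsilon/\sqrt n$.
- Lemma 6 bounds the second by $C\epsilon/\sqrt n$.
- The third has Euclidean norm at most $C/\sqrt{ns}$.
- Lemma 1(b) bounds the fourth by $C/n$.

Since $V\Sigma=T^T\hat U$, the lemma follows. ∎

### A.5 Proof of Lemma 3

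Here $s$ is fixed. Put $d=(p+q)l$ in the normalized variant and $d=n$ in the unnormalized one. Hoeffding's inequality gives $dD_A^{-1}\simeq I$ and $dD_B^{-1}\simeq\operatorname{diag}(I,rI_s)$.

**Reduction to a finite-rank perturbation.** Write

$$
W_BQ_A=E_BQ_A+\bar W_AQ_A-(p-q)(e_\beta e_\gamma^T+e_\gamma e_\beta^T)Q_A . \tag{8}
$$

By Lemma 1(a), $Q_A=\operatorname{diag}(I-UU^T,I_s)+O(l^{-1/2})$. Hence the last term of (8) is $-(p-q)e_\beta e_\gamma^T+O(1)$.

For the middle term, let $\tilde U$ contain the two normalized block indicators of $G_A$, and set

$$
\tilde X=-N^{-1/2}\big(E_A-(D_A-\bar D_A)\bar P_A\big)\tilde U .
$$

We have $\bar W_A\tilde U=d\bar P_A\tilde U+O(1)$. Lemma 1(c) and (4) then give $Q_A\bar W_A\tilde U/\sqrt N\simeq Q\tilde X$.

The matrix $\tilde X$ is a centered linear function of $W_A$. Its Lipschitz constant is $O(l^{-1/2})$, because $\|E_A\mathbf 1\|\le\sqrt n\|E_A\|_F$ and $\bar P_A\tilde U$ has entries $O(n^{-1/2})$. So $\tilde U^T\tilde X\simeq0$, and all entries of $\tilde X$ are negligible, uniformly. Let $X$ consist of its first $2l$ rows. Since $\bar W_A=\tilde U\tilde U^T\bar W_A$, we get $\bar W_AQ_A/\sqrt N\simeq\operatorname{diag}(UX^T,0)$.

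We claim that $X^TX\simeq K$. By (3) and polarization, it suffices to show that $\mathbb E\|Xa\|^2\to a^TKa$ for each $a\in\mathbb R^2$.

In the unnormalized variant $\tilde X=-E_A\tilde U/\sqrt N$. The variances in each column of $E_A$ sum to $N+O(1)$, so the limit is $\|a\|^2$.

In the normalized variant, $E_A-(D_A-\bar D_A)\bar P_A$ annihilates $\mathbf 1$. The limit is therefore zero for $a=(1,1)^T$. For $a=\chi$, we have $\bar P_A\tilde U\chi=\mu\tilde U\chi+O(1/l)$ with $\mu=(p-q)/(p+q)$. Up to sign and lower-order terms, the $i$th entry of $X\chi$ is then

$$
\frac1{\sqrt{2lN}}\Big[(1-\mu)\sum_{j\sim i}(E_A)_{ij}-(1+\mu)\sum_{j\not\sim i}(E_A)_{ij}\Big],
$$

where $j\sim i$ means that $j$ is in the block of $i$ in $G_A$. Summing the variances gives $[(1-\mu)^2\nu_p+(1+\mu)^2\nu_q]/\nu=\kappa$. This proves the claim.

Let $Y=(U,X,h)$. This matrix is independent of $H$, and its entries are uniformly negligible. Conditioning on $W_A$ gives $h^TX\simeq0$. With Lemma 8(b),

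$$
Y^TY\simeq\operatorname{diag}(I_2,K,\tau I_s). \tag{9}
$$

For a fixed $t\ge1$ with $t^2\tau<2$, let $M_t=dN^{-1/2}\,T\operatorname{diag}(I,tI_s)$. Thus $M_1$ is a multiple of $T$, and $t>1$ will be needed only for part (b). We have shown that

$$
M_t\simeq\begin{pmatrix}H(I-UU^T)+UX^T& t\,(h-\sqrt\omega\,U\mathbf ef^T)\\ r\,h^T&0\end{pmatrix}. \tag{10}
$$

**The outlier equations.** Suppose $M_t$ has a singular value $z$ bounded below by a constant greater than 2. Let $u=(u_1,u_2)$ and $v=(v_1,v_2)$ be its unit left and right singular vectors, and put $a=U^Tu_1$. By (10),

$$
\begin{aligned}
zu_1-Hv_1&\simeq-HUU^Tv_1+U(X^Tv_1-t\sqrt\omega\,\mathbf ef^Tv_2)+t\,hv_2,\\
zv_1-Hu_1&\simeq-UU^THu_1+Xa+r\,hu_2,\\
zu_2&\simeq r\,h^Tv_1,\\
zv_2&\simeq t\,h^Tu_1-t\sqrt\omega\,f\mathbf e^Ta .
\end{aligned}\tag{11}
$$

Multiplying the second relation by $U^T$ gives $U^Tv_1\simeq0$. The first two right-hand sides are therefore $Y\phi$ and $Y\psi$, up to negligible terms, where

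$$
\phi=(X^Tv_1-t\sqrt\omega\,\mathbf ef^Tv_2,\ 0,\ tv_2),\qquad \psi=(-U^THu_1,\ a,\ ru_2).
$$

Adding and subtracting the two relations gives

$$
u_1\pm v_1\simeq(z\mp H)^{-1}Y(\phi\pm\psi). \tag{12}
$$

Apply Lemma 8(a) to the columns of $Y$ and to the coordinate vectors. This yields

$$
Y^Tu_1\simeq mY^TY\phi,\qquad Y^Tv_1\simeq mY^TY\psi,\qquad \|v_1\|_\infty\simeq0 . \tag{13}
$$

By (9), and since $U^Tv_1\simeq0$, the first two relations in (13) give

$$
U^THu_1\simeq0,\qquad X^Tv_1\simeq mKa,\qquad h^Tv_1\simeq mr\tau u_2,\qquad h^Tu_1\simeq mt\tau v_2,
$$

and $a\simeq m(mKa-t\sqrt\omega\,\mathbf ef^Tv_2)$. Substituting into the last two relations of (11), we obtain

$$
(z-r^2\tau m)u_2\simeq0,\qquad (z-t^2\tau m)v_2\simeq-t\sqrt\omega\,f\mathbf e^Ta,\qquad a\simeq\Phi_t(z)a, \tag{14}
$$

where

$$
\Phi_t(z)=m^2K+\frac{t^2\omega\,m}{z-t^2\tau m}\,\mathbf e\mathbf e^T .
$$

Up to negligible terms, $v_2,\phi,\psi$ are bounded by $C(\|a\|+\|u_2\|)$, and by (12) so is $v_1$. Since $\|v\|=1$, with probability $1-e^{-cl}$ we have

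$$
\|a\|+\|u_2\|\ge c . \tag{15}
$$

Conversely, fix $z>2$ and a nonzero deterministic triple $(a,u_2,v_2)$ that solves (14) with equality. Put

$$
\phi=(mKa-t\sqrt\omega\,\mathbf ef^Tv_2,\,0,\,tv_2),\qquad \psi=(0,a,ru_2),
$$

and define $u_1,v_1$ by equality in (12). Then (13) gives $U^Tu_1\simeq a$, $U^Tv_1\simeq0$ and $X^Tv_1\simeq mKa$, together with the above values of $h^Tu_1$ and $h^Tv_1$. Also $U^THu_1=U^T(zv_1-Y\psi)\simeq0$.

So all of (11) holds. The vector $(u,v)$ has norm bounded below, and it is an approximate eigenvector of the symmetric matrix $\begin{pmatrix}0&M_t\\M_t^T&0\end{pmatrix}$. Hence $M_t$ has a singular value at negligible distance from $z$.

**The largest singular value.** Let $z_0=\sqrt\rho+1/\sqrt\rho$. Then $m(z_0)^2=1/\rho$ and $\Phi_1(z_0)=\Phi_0$. The function $z-r^2\tau m$ is positive for $z>z_0$, and it vanishes at $z_0$ if $\rho>1$. Both coefficients in $\Phi_t(z)$ decrease strictly to zero as $z$ grows, and so does $\|\Phi_t(z)\|$.

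*Part (a).* There is a unique $z_1>z_0$ with $\|\Phi_1(z_1)\|=1$. Relations (14) and (15) exclude singular values above $z_1+\epsilon$. The converse, with $u_2=0$, produces one near $z_1$. Hence $\|M_1\|\simeq z_1$.

For the leading singular vectors, (14) now gives $u_2\simeq0$ and $a\simeq\Phi_1(z_1)a$. By (15), $\|a\|\ge c$.

The top eigenvalue of $\Phi_1(z_1)$ is simple, and its eigenvector is not orthogonal to $\mathbf e$. Indeed, the eigenvector equals $\mathbf e$ in the unnormalized variant, and in the normalized variant the matrix has nonzero off-diagonal entries. So $|\mathbf e^Ta|\ge c$. By (14), $v_2$ is at negligible distance from a multiple of $f$ whose norm is at least $c$. Together with $\|v_1\|_\infty\simeq0$, this proves (a).

*Part (b).* Choose $t>1$ so close to 1 that $t^2\tau<2$ and $\|\Phi_t(z_0)\|<1$. By (14) and (15), $\|M_t\|\le z_0+o(1)$ in probability.

We also have $\|M_1\|\ge z_0-o(1)$. If $\rho>1$, this follows from the converse with $a=0$, $v_2=0$ and $u_2\ne0$. If $\rho=1$, then $z_0=2$. The upper left block of (10) differs from $H$ by rank at most four, so its norm is at least the fifth singular value of $H$, which tends to 2.

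For the leading right singular vector $v$ of $M_1$, we have $M_t(v_1,v_2/t)=M_1v$. Therefore

$$
\|M_1\|^2\le\|M_t\|^2\big(1-(1-t^{-2})\|v_2\|^2\big),
$$

which forces $\|v_2\|\to0$ in probability. ∎

### A.6 Proof of Lemma 4

On $\Omega_\epsilon$, Lemma 1(a) shows that every unit vector $y=Q_Ay$ satisfies

$$
e_\alpha^Ty=O(1),\qquad e_\beta^Ty=-e_\gamma^Ty+O(1),\qquad |e_\gamma^Ty|\le\sqrt s . \tag{16}
$$

Expanding $y^T\bar W_By$ in these block sums gives

$$
y^TW_By=y^TE_By+2(p-q)(e_\gamma^Ty)^2+O(\sqrt s). \tag{17}
$$

**Large groups.** We have $\|Q_Ae_\gamma\|^2\ge\frac23s-C\sqrt l$. Testing (17) on the unit vector along $Q_Ae_\gamma$ yields

$$
\tilde\lambda\ge\tfrac43(p-q)s-C\sqrt l . \tag{18}
$$

So for a large constant $C_1$ and $s\ge C_1\sqrt l$, we have $\tilde\lambda\ge\zeta+cs$ with $\zeta=C_0\sqrt n$.

**Groups of size at most $C_1\sqrt l$.** Put $\theta=2(p-q)s/\sqrt N$. Since $2-\tau=2\nu_p/\nu$, we have $\theta=(2-\tau)s/s_c$. By (17) and Lemma 8(b), on the range of $Q_A$ the quadratic form of $W_B/\sqrt N$ differs negligibly from that of $\mathcal H(\theta ff^T)$, where

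$$
\mathcal H(J)=\begin{pmatrix}H&h\\h^T&J\end{pmatrix}.
$$

Let $J\preceq(2-\tau)I$ and $z=2+\epsilon$. The Schur complement of $z-H$ in $z-\mathcal H(J)$ is

$$
z-J-h^T(z-H)^{-1}h\simeq(z-\tau m)I-J\succeq\epsilon I .
$$

Thus, with probability at least $1-e^{-c_\epsilon l}$,

$$
\lambda_{\max}(\mathcal H(J))\le2+\epsilon . \tag{19}
$$

The same argument applies with $(-H,-h)$ in place of $(H,h)$. Taking $J=0$ gives $\|E_B\|\le(2+2\epsilon)\sqrt N$ with such probability.

Suppose $s\ge(1+\delta)s_c$. The equation $z-\tau m(z)=\theta$ has a solution $z\in[2+c',C]$, with $c'>0$ depending on $\delta$. Put $w=((z-H)^{-1}hf,\ f)$, so that $1\le\|w\|\le C$. Lemma 8 gives

$$
\mathcal H(\theta ff^T)w\simeq zw,\qquad U^T(z-H)^{-1}hf\simeq mU^Thf\simeq0 .
$$

The second relation and $s=o(l)$ imply $Q_Aw\simeq w$. Hence $\tilde\lambda\ge(2+2c'/3)\sqrt N$ with probability at least $1-e^{-cl}$. Taking $\zeta=(2+c'/3)\sqrt N$ gives $\|E_B\|\le\zeta$ and $\tilde\lambda\ge\zeta+cs$.

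**Part (a).** In both ranges $\tilde\lambda>0$, so $\tilde v=Q_A\tilde v$. Applying (17) to $\tilde v$ gives $\tilde\lambda\le Cs$ and

$$
2(p-q)x^2\ge\tilde\lambda-\zeta-C\sqrt s .
$$

The two lower bounds on $x^2$ follow from $\tilde\lambda\ge\zeta+cs$ and from (18).

**Part (b).** The projection $Q_A$ has corank two. By interlacing, $\tilde\lambda/\sqrt N\ge\lambda_3(H)-o(1)=2-o(1)$ in probability. Apply (19) with $J=\theta ff^T+(2-\tau-\theta)I$ and test on $\tilde v$. This gives

$$
2-o(1)+(2-\tau-\theta)\sum_{i\in\gamma}\tilde v_i^2\le2+o(1).
$$

Since $2-\tau-\theta\ge\delta(2-\tau)$, the sum tends to zero. ∎

### A.7 Proof of Lemma 5

Work on $\Omega_\epsilon$ and on the event of Lemma 4(a). For $z\in[\zeta+cs,Cs]$ let

$$
G(z)=(z-E_B)^{-1},\qquad \bar G(z)=\mathbb E\big[G(z)\ \big|\ \|E_B\|\le\zeta\big].
$$

Both have norm $O(1/s)$.

For $\mathcal C\in\{\alpha,\beta,\gamma\}$ put $x_{\mathcal C}=(Q_A-Q)e_{\mathcal C}$. These vectors are independent of $W_B$. By Lemma 1, $\|x_{\mathcal C}\|\le C$ and $\|x_{\mathcal C}\|_\infty\le C\epsilon$.

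Condition on $W_A$, and apply Lemma 7 with $\Delta=cs$ and $t=\epsilon s^{-3/2}$. Take a union bound over the $n=O(s^2)$ coordinates and a grid of mesh one in $z$. The grid suffices because the derivatives of $G$ and $\bar G$ have norm $O(s^{-2})$. With probability at least $1-e^{-c_\epsilon s}$, for all such $z$ and each of the six vectors $y\in\{e_{\mathcal C},x_{\mathcal C}\}$,

$$
\|(G(z)-\bar G(z))y\|_\infty\le C\epsilon s^{-3/2}\|y\| . \tag{20}
$$

The law of $E_B$ and the conditioning event are invariant under permutations within blocks. So $\bar G(z)$ is the sum of a matrix that is constant on each pair of blocks and a diagonal matrix with block-constant entries of size $O(1/s)$. Consequently:

- $\bar Ge_{\mathcal C}$ is block-constant;
- $\bar Gx_{\mathcal C}$ is within $C\epsilon/s$ of a block-constant vector in every entry.

By (16), $\bar W_B\tilde v=\sum_{\mathcal C}a_{\mathcal C}e_{\mathcal C}$ with $|a_{\mathcal C}|\le C\sqrt s$. The equation $\tilde\lambda\tilde v=Q_AW_B\tilde v$ can be written as

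$$
(\tilde\lambda-E_B)\tilde v=w_0+\sum_{\mathcal C}a_{\mathcal C}x_{\mathcal C}+(Q_A-Q)E_B\tilde v,
$$

where

$$
w_0=(a_\gamma-a_\beta)Qe_\gamma-(I-Q)E_B\tilde v .
$$

Apply $G(\tilde\lambda)$ to the three terms.

- The vector $w_0$ is block-constant, with norm $O(s+\sqrt l)=O(s)$. By (20), its image is within $C\epsilon/\sqrt s$ of a block-constant vector in every entry.
- The image of the sum has the same property, by (20) and the bound on $\bar Gx_{\mathcal C}$.
- The last term has norm $O(1)$, so its image has norm $O(1/s)$.

Thus $\tilde v$ is entrywise within $C\epsilon/\sqrt s$ of a block-constant vector. It is therefore within twice that distance of its own block averages. By (16), these averages are $O(1/l)$ on $\alpha$, $-x/l+O(1/l)$ on $\beta$, and $x/s$ on $\gamma$. This proves the lemma. ∎
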